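\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\title{A superpolynomial lower bound for resolution with local extension variables
on CNFs of logarithmic incidence treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An unsatisfiable CNF of size $N$ and incidence treewidth $k$ has a resolution refutation
of size $2^{O(k)}N^{O(1)}$ if extension variables may be introduced for parts of its clauses.
We show that this fails if each extension variable depends on at most $N^{1-\varepsilon}$
original variables, for any fixed $\varepsilon>0$, whatever function it computes.

More precisely, there are unsatisfiable CNFs of size $N$ and incidence treewidth at most $\log N$
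for which every such refutation has size
$N^{\Omega((\log N)^{1/3}/(\log\log N)^{2/3})}$.
In particular, this bound holds for $t$-DNF resolution with $t=N^{1-\varepsilon}$,
whereas $t=N$ is known to give polynomial size.
We also show that an upper bound $f(k)N^{O(1)}$ for these systems requires $f(k)=2^{\Omega(k^2)}$.

The hard CNFs have tree decompositions in which the bags containing each clause form a path.
If the paths are required to be directed, regular resolution is known to have
refutations of size $2^{O(k)}N$.
\end{abstract}

\section{Introduction}
Satisfiability of a CNF of size $N$ and incidence treewidth $k$ can be decided by dynamic
programming in time $2^{O(k)}N^{O(1)}$ \cite{SS1}. It is natural to ask which proof systems can reproduce
this computation. Resolution can do so once the long clauses have been split by means of new
variables \cite{SS2,Furer}, and Szeider asked whether refutations of FPT size exist without such
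variables \cite[Section 4.14]{Dagstuhl}. Imanishi \cite{Imanishi} gave a positive answer for incidence
pathwidth. Cal\`{\i} and Razgon \cite{CR} obtained regular refutations of size $2^{O(k)}N$ for
\emph{one-sided} tree decompositions, where the bags containing each clause form a directed
path of a rooted tree. For arbitrary decompositions, Cai and Li \cite{CL} recently obtained
refutations with $2^{O(k)}N$ lines in $Res(t)$, the version of resolution whose lines are DNFs with terms of
at most $t$ literals. Their $t$ is the length of the longest clause.

In the constructions for arbitrary decompositions, a new variable or a term may stand for a
large part of a long clause. In this paper we prove that objects of nearly this size are unavoidable.
We call a refutation \emph{$t$-local} if its lines are disjunctions of arbitrary Boolean functions
of at most $t$ variables each. Every sound inference from two premises is allowed.
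This covers $Res(t)$, and it covers extended resolution in which each extension variable
depends on at most $t$ original variables. Our main result (Theorem \ref{main} and
Corollary \ref{corlog}) gives, for every fixed $0<\varepsilon<1$, unsatisfiable CNFs of size $N$ and incidence
treewidth at most $\log N$ whose $N^{1-\varepsilon}$-local refutations have size
\[
N^{\Omega\left((\log N)^{1/3}/(\log\log N)^{2/3}\right)}.
\]
Thus none of these systems polynomially simulates the dynamic programming, and the term length in the
theorem of Cai and Li cannot be replaced by any smaller power of it.

We draw two further conclusions. First, an upper bound $f(k)N^{O(1)}$ for $N^{1-\varepsilon}$-local
refutations requires $f(k)=2^{\Omega(k^2)}$. (We do not rule out FPT bounds with such a larger $f$.)
Second, $Res(N^a)$ does not polynomially simulate $Res(N^b)$ for any constants $0<a<b\leq 1$.

Cal\`{\i} and Razgon point out that a hard CNF needs many clauses that appear in more than one branch
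of the decomposition. For our bounds two branches are enough. The decompositions are
\emph{two-sided}, meaning that the bags containing each clause form a path, not necessarily directed.

Most of the work goes into an auxiliary result about DNFs with terms of at most $c$ literals
(Theorem \ref{narrow}). It gives a lower bound $2^{\Omega(m^2)}$ at treewidth $O(mc\log(2c))$, for
$m\geq 4c$. The proof exploits an asymmetry. A line of a refutation can easily record the assumption that a long
part of a clause is false, but to record that it is true the line essentially has to name a true literal.
We build a recursive network of constraints that cannot be refuted while keeping only $m^2$ facts,
at most $m$ of which are of the second kind. We then prove a switching lemma that bounds the two kinds
of facts separately. The main result follows by hiding each variable among many decoys.

Let us now discuss related work. The system $Res(t)$ is due to Kraj\'{\i}\v{c}ek \cite{Krajicek}, and its
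connection with extension variables appears in \cite{AB}. Switching lemmas for small
restrictions \cite{SBI,Razborov15} give lower bounds for $t$ up to a small multiple of $\log N$, and the
hierarchy is known to be strict in that range \cite{SBI,Segerlind}. Lower bounds for terms of
unrestricted length are also known \cite{KPW,PBI,AMO}. No bound of that kind can hold for our CNFs, because of
the theorem of Cai and Li. We are not aware of earlier superpolynomial lower bounds for $Res(t)$, $t\geq 2$,
at logarithmic incidence treewidth.

Several of our tools are adapted from earlier work. We view refutations as strategies in a game
\cite{Pudlak}, and we use parity substitution together with random restrictions \cite{BenSasson}.
Selectors and decoys are in the spirit of relativization \cite{DR,AMO}.
The first half of the proof of our switching lemma follows Razborov's encoding proof \cite{Razborov95}
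of H{\aa}stad's lemma \cite{Hastad}. In the network, each component is simulated by a fault-tolerant
assembly of smaller ones, an idea familiar from reliable cellular automata \cite{Gacs}. Its analysis
includes a pebbling argument of a classical kind \cite{PTC}. Finally, the path condition imposed on
all vertices of a graph defines its spaghetti treewidth \cite{Spaghetti}.

The paper is organized as follows. Section 2 contains the preliminaries. Section 3 proves the auxiliary
result, Section 4 proves the main result, and Section 5 concludes. Two lemmas used in Section 3 are
proved in the appendix: the one about the game in Section A and the switching lemma in Section B.

\section{Preliminaries}

\subsection{CNFs and DNFs}
Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. The \emph{size} of a CNF is its number of
occurrences of literals. A \emph{term} is a conjunction of literals of distinct variables. A
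\emph{$c$-DNF} is a disjunction of terms with at most $c$ literals each. A partial assignment
\emph{falsifies} a term if it makes one of its literals false, and it falsifies a clause if it makes all of
its literals false.

\subsection{Two-sided tree decomposition}
An \emph{incidence tree decomposition} of a CNF is a tree whose nodes are given \emph{bags} of variables and
clauses. For each variable and each clause, the nodes whose bags contain it must form a non-empty subtree.
Whenever a variable occurs in a clause, some bag must contain both. The \emph{width} is the
largest size of a bag minus one, and the \emph{incidence treewidth} is the smallest possible width.

\begin{definition}
An incidence tree decomposition is \emph{two-sided} if, for each clause, the nodes whose bags contain it
form a path. The \emph{two-sided treewidth} of a CNF is the smallest width of such a decomposition.
\end{definition}

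The two-sided treewidth lies between the incidence treewidth and the one-sided treewidth of \cite{CR}.
We call a decomposition \emph{edge-covering} if, whenever a variable occurs in a clause, there are two
adjacent nodes whose bags both contain the variable and the clause.

\subsection{Local refutations}
\begin{definition}[{\bf Local refutation}]
A \emph{refutation} of a CNF $\varphi$ is a sequence of Boolean functions of its variables,
called \emph{lines}. Each line is implied by a single clause of $\varphi$ or by the conjunction of two
earlier lines, and the last line is identically false.

A refutation is \emph{$t$-local} if each line is written as a disjunction of functions that depend on at
most $t$ variables each. Its \emph{size} is the number of lines plus the number of distinct functions used as disjuncts.
\end{definition}

Consider a $Res(t)$ refutation with $S$ lines of a CNF of size $N$, using the usual rules with at most two premises.
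After unused lines are deleted, each term with two or more literals is removed by some inference, and an
inference removes at most two such terms. So we have a $t$-local refutation of size at most $3S+2N$.

Similarly, consider an extended resolution refutation with $S$ lines, where the function of the original
variables computed by each extension variable depends on at most $t$ of them. The definitions may be nested.
Replacing the extension variables by these functions makes the defining clauses identically true. After unused
lines are deleted, every remaining variable is resolved upon. So we have a $t$-local refutation of size at most $3S$.

The following known upper bounds are used only for comparison with our lower bounds.

\begin{proposition}[{Cai and Li \cite[Theorem 1]{CL}}] \label{upper}
An unsatisfiable CNF of size $N$ and incidence treewidth $k$, whose clauses have at most $\ell\geq 2$ literals,
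has a $Res(\ell)$ refutation with $2^{O(k)}N$ lines and a resolution refutation with $\ell^{O(k)}N$ lines.
\end{proposition}

\section{Refutations with short terms}
Throughout this section, $c\geq 1$ is an integer, $m\geq\max(16,4c)$ is a multiple of $4$, and
\[
\kappa=mc\log(2c).
\]
Unless stated otherwise, the constants in the $O$-notation are absolute.

\begin{theorem} \label{narrow}
There is an unsatisfiable CNF $\psi$ of size $2^{O(\kappa)}$ with the following properties.
\begin{enumerate}
\item It has an edge-covering two-sided decomposition of width $O(\kappa)$, whose tree has $2^{O(\kappa)}$
nodes and maximum degree $O(1)$.
\item Every refutation of $\psi$ whose lines are $c$-DNFs has at least $2^{m^2/4-1}$ lines.
\end{enumerate}
\end{theorem}

For a fixed $c$, take $m$ to be a small multiple of $\log N$. Together with Proposition \ref{upper},
the theorem then shows that the worst-case number of lines of $Res(c)$ refutations, over unsatisfiable CNFs of size at most $N$
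and incidence treewidth at most $\log N$, is $N^{\Theta(\log N)}$. Here the constants depend on $c$.

\subsection{Proof of Theorem \ref{narrow}: informal overview}
We first build a system of constraints out of \emph{boxes} joined by \emph{wires}. A wire is a bundle of
clauses $y_e\vee y_{e'}$, where $y_e$ belongs to one box and $y_{e'}$ to the other. A box announces a
symbol on a wire by setting to $0$ its variables in a certain codeword, with a limited number of exceptions.
If the two boxes announce different symbols, some clause of the wire is false.
The symbols announced by a box must satisfy a prescribed relation. At the top there are two boxes that
are required to announce different symbols.

The relation of a box is never written down as a constraint, except at the leaves. It is enforced by a
network of smaller boxes. This network has two redundant halves, so that any one of the smaller boxes can
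be frozen in a default state without restricting what the large box announces.

An adversary who pretends that the system is satisfiable sets the variables of a box to $1$ for as long as possible.
When pressed, he makes the box behave properly. The prover must then remember $m$ values to prevent him from
withdrawing. She needs $j+1$ such concessions at the same time to obtain one at height $j$. She could
take a shortcut by remembering many variables of value $1$, and we forbid this.

To turn the system into a CNF, we replace each $y_e$ by a long disjunction, which makes the value $1$ expensive
to remember. We also give each clause several versions, only one of which is active, which makes the value $0$ moderately
expensive. The active version is specified by parities that are too long for a term to read.

\subsection{Proof of Theorem \ref{narrow}: formal description}
The set of \emph{symbols} is $\Sigma=\{0,1\}^m\cup\{\bot_0,\dots,\bot_{m-1}\}$. Fix sets
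$E(a)\subseteq[128m]$, $a\in\Sigma$, such that
\begin{equation} \label{code}
|E(a)\setminus E(b)|>14m \qquad\text{whenever } a\neq b.
\end{equation}
Uniformly random sets have this property with positive probability. Indeed, $|E(a)\setminus E(b)|$ has mean $32m$,
by Hoeffding's inequality it is at most $16m$ with probability at most $\exp(-4m)$, and
$|\Sigma|^2\leq 4^{m+1}<\exp(4m)$.

\begin{definition}[{\bf Boxes and wires}]
A \emph{wire} joins two \emph{boxes}, which are arbitrarily named first and second. It consists of $128m$
\emph{strands}. Each strand has two \emph{ends}, one \emph{owned} by each of the two boxes.
The end of the $i$-th strand owned by the first box is \emph{due} under a symbol $a$ if $i\in E(a)$.
The other end is due under $a$ if $i\notin E(a)$.

A \emph{tuple} of a box $v$ assigns a symbol to each of its wires. The box comes with a set $R_v$ of tuples,
one of which is its \emph{default}. Some boxes are \emph{ports}. A port has a \emph{cargo}, which is a set of
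at most $m$ ends. For each port, we identify the subsets of its cargo with distinct symbols of $\{0,1\}^m$.
The cargo of any other box is empty.
\end{definition}

\begin{definition}[{\bf The network}]
The boxes form two rooted trees. The roots, called \emph{top boxes}, have height $m$ and are joined by one wire.
Each of them allows a single symbol of $\{0,1\}^m$ on this wire, and the two symbols are different.
Boxes of height $0$ are leaves. A box $v$ of height $j+1$ has the following children of height $j$.
\begin{itemize}
\item For each wire $f$ of $v$, there are $128$ ports. Their cargoes partition the ends of $f$ owned by $v$ into
sets of size $m$.
\item If $v$ is a port, there are two \emph{extra} ports. Their cargoes partition the cargo of $v$ into two
possibly empty sets whose sizes differ by at most one.
\item There are two \emph{teams}. Each consists of a \emph{centre} and one \emph{decoder} for each wire $f$ of $v$.
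This decoder is wired to the centre and to the $128$ ports of $f$. The centre is also wired to the extra ports,
if there are any.
\end{itemize}
Thus each of these ports has two wires, one to each team. The children allow the following tuples.
\begin{itemize}
\item A port has $\bot_j$ on one wire and a subset of its cargo, called the \emph{report}, on the other.
Its default has $\bot_j$ on the wire to the first team and reports the whole cargo.
\item A member of a team may have $\bot_j$ on all its wires. This is its default. Its other tuples,
described next, are called \emph{working}.
\item A working decoder has a symbol $a\notin\{\bot_0,\dots,\bot_j\}$ on the wire to the centre. On each wire to a
port it has a subset of the cargo of that port. The union of these subsets contains at most $7m$ ends that are due under $a$.
\item A working centre has, on the wires to the decoders, symbols that form a tuple of $R_v$. If $v$ is a port,
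the wires to the extra ports carry subsets of their cargoes whose union is the report of this tuple.
\end{itemize}
\end{definition}

A box of height $j$ uses no $\bot_i$ with $i<j$. In particular, working tuples at height $j$ do not contain $\bot_j$.
Each box has between $1$ and $129$ wires, so it has $O(1)$ children, and there are $2^{O(m)}$ boxes.

Start at the owner of an end $e$ and keep passing to the child that has $e$ in its cargo. We arrive at a
leaf, and we say that $e$ is \emph{located} there. The \emph{border} of a box consists of the ends it owns
and its cargo. The border of a leaf is exactly the set of ends located at it.

\begin{definition}[{\bf Acceptable sets}]
A subset $Y$ of the border of $v$ \emph{fits} a tuple $\tau\in R_v$ if the following conditions hold.
\begin{enumerate}
\item For each wire $f$ of $v$, at most $7m$ ends of $f$ in $Y$ are due under $\tau(f)$.
\item If $v$ is a port, every end of its cargo that is in $Y$ belongs to the report of $\tau$.
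\end{enumerate}
The set $Y$ is \emph{acceptable} for $v$ if it fits some tuple of $R_v$.
\end{definition}

The empty set is acceptable, and so are subsets of acceptable sets. A border has at most $p=2^{15}m$ ends.
For each leaf $\ell$, fix a map $D_\ell$ from $\{0,1\}^{3p}$ to the sets acceptable for $\ell$ with the following property.
\begin{quote}
$(*)$ For every acceptable $Y$, every assignment to at most $m$ of the $3p$ bits extends to a string $\beta$ with $D_\ell(\beta)=Y$.
\end{quote}
A uniformly random map fails $(*)$ with probability at most $3^{3p}\,2^p\exp(-2^{2p-m})<1$.

\begin{definition}[{\bf The base system}]
The \emph{base variables} are a variable $y_e$ for each end $e$ and $3p$ \emph{state bits} for each leaf.
There are two kinds of constraints.
\begin{enumerate}
\item If $e$ and $e'$ are the ends of a strand, then $y_e\vee y_{e'}$.
\item If $y_e=1$ and $e$ is located at $\ell$, then $e\in D_\ell(\beta)$, where $\beta$ is the string of state bits of $\ell$.
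\end{enumerate}
\end{definition}

\begin{lemma} \label{unsat}
The base system is unsatisfiable.
\end{lemma}

{\bf Proof.}
Assume that there is a solution. Let $Y_v$ be the set of ends $e$ in the border of $v$ with $y_e=1$.
Suppose that a wire $f$ joins $u$ and $v$, and that $Y_u$ and $Y_v$ fit $\tau_u$ and $\tau_v$.
Then $\tau_u(f)=\tau_v(f)$. Otherwise, by \eqref{code}, more than $14m$ strands of $f$ have both ends due under the
respective symbols. At most $7m$ of these ends have value $1$ on each side, so some strand has two ends of value $0$.

We show by induction on the height that $Y_v$ is acceptable. For a leaf this follows from the constraints of the second kind.
Let $v$ have height $j+1$, and choose for each child $u$ a tuple that $Y_u$ fits. These tuples agree on all the wires between the children.
A team is connected, so either all its members work or all its wires carry $\bot_j$.
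Each port has $\bot_j$ on exactly one wire. Hence exactly one team works, and all the ports report to it.

Let $\tau\in R_v$ be the tuple held by the working centre. Each end in $Y_v$ is in the cargo of a child,
and so it is in the report of that child. The working decoders now give the first condition for $Y_v$ to fit $\tau$,
and the working centre gives the second.

Applying the first paragraph to the top boxes gives a contradiction.
$\blacksquare$

\begin{definition}[{\bf The game}]
A \emph{position} is a partial assignment to the base variables. The initial position is empty. In one move,
the \emph{prover} either erases some values or asks for an unassigned variable, whose value is then chosen by the \emph{adversary}.
A position is \emph{small} if it assigns at most $m^2$ variables and sets at most $m$ of the variables $y_e$ to $1$.
It is \emph{violating} if it assigns all the variables of some constraint and makes that constraint false.
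\end{definition}

\begin{lemma} \label{game}
The adversary has a strategy under which no position is violating, as long as all positions are small.
\end{lemma}

The lemma is proved in Section A of the appendix. We now turn the base system into a CNF. Let $q$ be
the power of two with $64c\leq q<128c$, and let
\[
L=q^{12cm},\qquad w=m^2/4,\qquad d=m/4.
\]
The assumptions on $m$ give $\log q\leq m$. Hence $d\log q\leq w$.

\begin{definition}[{\bf The CNF $\psi$}]
Each strand has a \emph{selector}, which is a string of $\log q$ bits read as an element of $[q]$.
Each selector bit and each state bit is represented as the parity of its own $q$ variables, called its \emph{shares}.
For each end $e$ and each $i\in[q]$, there is a \emph{row} of variables $x_{e,i,1},\dots,x_{e,i,L}$.
The variables of $\psi$ are the shares and the variables of the rows. The clauses are as follows.
\begin{enumerate}
\item For each strand with ends $e,e'$ and each $i\in[q]$, there is the \emph{long clause}
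$\bigvee_{j\in[L]}x_{e,i,j}\vee\bigvee_{j\in[L]}x_{e',i,j}$.
\item Let $e$ be an end of a strand $s$, located at $\ell$. Consider an assignment to all the shares of the selector of $s$
and of the state bits of $\ell$. Suppose that it gives the selector the value $i$ and the state bits a value $\beta$
with $e\notin D_\ell(\beta)$. Then for each $j\in[L]$ there is a \emph{leaf clause} that forbids this assignment
together with $x_{e,i,j}=1$.
\end{enumerate}
\end{definition}

\begin{lemma} \label{structure}
The CNF $\psi$ is unsatisfiable, has size $2^{O(\kappa)}$, and satisfies the first statement of Theorem \ref{narrow}.
\end{lemma}

{\bf Proof.}
Given a satisfying assignment, compute the state bits and the selectors from their shares. Let
$y_e=\bigvee_j x_{e,i,j}$, where $i$ is the selector of the strand of $e$. This is a solution of the base system,
contrary to Lemma \ref{unsat}. The size bound holds because there are $2^{O(m)}$ ends, $L=2^{O(\kappa)}$, and
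a leaf clause involves $O(qm)$ shares.

Join the two trees of boxes under a new root. For each strand, put its $q$ long clauses and the $q\log q$ shares of
its selector into all the bags on the path between the two leaves where its ends are located. If this path passes through
a box $v$, then the strand has an end in the border of $v$ or joins two children of $v$. So $O(m)$ such paths
pass through each node, including the new root. Add to the bag $B_\ell$ of each leaf $\ell$ the shares of its state bits.
All bags now have size $O(mq\log q)=O(\kappa)$.

Finally, attach a path to each leaf $\ell$. For each row variable $x$ of an end located at $\ell$ and each leaf clause $K$
containing $\neg x$, this path has two consecutive nodes with the bag $B_\ell\cup\{x,K\}$. The nodes with the same $x$ are consecutive.
Every such $x$ occurs in a leaf clause, because $D_\ell$ takes the value $\emptyset$. We obtain an edge-covering
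decomposition of the required width, degree and number of nodes. A leaf clause occupies two adjacent nodes.
A long clause occupies the path of its strand, prolonged at both ends. So the decomposition is two-sided.
$\blacksquare$

\begin{definition}[{\bf The random restriction}]
Make the following choices uniformly and independently.
\begin{enumerate}
\item Choose an assignment $z$ to all the shares.
\item For each selector bit and each state bit, choose one of its shares and call it \emph{free}.
\item In each row, choose one variable and call it \emph{special}.
\item For each strand $s$, choose $i(s)\in[q]$. The two rows with index $i(s)$ at the ends of $s$ are called \emph{active}.
\end{enumerate}
The restriction $\rho$ sets the shares that are not free according to $z$, and it sets the row variables that are not special to $0$.
\end{definition}

\begin{definition}[{\bf Scan}]
Let $F$ be a $c$-DNF over the variables of $\psi$. Fix an order of its terms and an order of the literals in each term.
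A \emph{scan} of $F$ goes through the terms and builds a \emph{record}. This is a list, initially empty, of
\emph{entries}, each giving a value to a variable.

A term falsified by $\rho$ or by the record is skipped. Any other term is \emph{visited}: each of its variables that has
no value in $\rho$ or in the record receives an \emph{answer}, $0$ or $1$. The answers are appended to the record,
\emph{except} for the answers $1$ to special variables that occur positively in the term. If $\rho$, the record and the answers
make the term true, the scan stops. Otherwise the record now falsifies the term, and the scan continues.

The answers are arbitrary, and a variable that is not in the record may receive different answers at different visits.
An unfinished scan also counts as a scan. An entry that sets a special variable to $1$ is a \emph{witness}.
A scan is \emph{legal} if the special variables recorded as $0$ lie in active rows and belong to distinct strands.
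\end{definition}

\begin{lemma} \label{switch}
Let $F$ be a $c$-DNF. With probability at least $1-2^{1-w}$, every legal scan of $F$ makes fewer than $w$ entries,
and fewer than $d$ of them are witnesses.
\end{lemma}

The lemma is proved in Section B of the appendix.

\medskip
{\bf Proof of Theorem \ref{narrow}.}
By Lemma \ref{structure}, only the lower bound remains. Suppose that there is a refutation with fewer than $2^{w-1}$ lines,
all of them $c$-DNFs. Fix the random choices so that the conclusion of Lemma \ref{switch} holds for every line.

We play as the prover against the adversary of Lemma \ref{game}, and we use the game to supply answers for scans.
\begin{itemize}
\item The special variable of a row that is not active receives $1$.
\item The special variable of the active row of an end $e$ receives the value of $y_e$.
\item The free share of a selector bit of a strand $s$ receives the value that makes this bit agree with $i(s)$.
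\item The free share of a state bit receives the value that makes the parity of the shares equal to that state bit.
\end{itemize}
When a base variable is needed and is not assigned, we ask for it. To \emph{keep} a set of answers means not to erase the base
variables behind them. Answers that are kept at the same time are consistent.

We walk from the last line towards the clauses of $\psi$. At the current line $F$ we keep a record that, together with $\rho$,
falsifies all the terms of $F$. It has fewer than $w$ entries and fewer than $d$ witnesses. The last line has no terms, so
we start with the empty record.

Suppose that $F$ is implied by earlier lines $F_1$ and $F_2$. Keeping the record for $F$, we scan $F_1$. During a scan
we also keep its own record and the answers for the term being visited, and we erase what is not kept. If the scan falsifies
all the terms, we move to $F_1$ and keep only the new record. Otherwise it finds a true term of $F_1$. In that case we keep the
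record for $F$ and the answers that make this term true, and we scan $F_2$. This scan cannot find a true term, since
a single assignment would then make $F_1$ and $F_2$ true and $F$ false. So it falsifies all the terms, and we move to $F_2$.

Let us check that all the positions are small and all the scans are legal. Suppose that this is so up to the start of a visit.
By Lemma \ref{switch}, the current record has fewer than $w$ entries and fewer than $d$ witnesses. Hence, throughout the visit,
at most $2w+2c\leq m^2$ base variables are assigned, and at most $2d+2c\leq m$ of the $y_e$ have value $1$.
By Lemma \ref{game}, no strand has both ends set to $0$. So the scan remains legal.

The walk ends at a line implied by a clause $K$ of $\psi$. Every total assignment extending $\rho$ and the record
makes this line false, so $\rho$ and the record together falsify $K$. If $K$ is a long clause, then two special variables of
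one strand are recorded as $0$, contrary to legality. If $K$ is a leaf clause containing $\neg x_{e,i,j}$, then $x_{e,i,j}$
is special and the selector has the value $i$, so this row is active. The position therefore sets $y_e=1$ and gives
the state bits of the leaf $\ell$ of $e$ a value $\beta$ with $e\notin D_\ell(\beta)$. This contradicts Lemma \ref{game}.
$\blacksquare$

\section{The main result}

\begin{theorem} \label{main}
There is a constant $A$ for which the following holds. Let $t,c\geq 1$ be integers, let $m\geq\max(16,4c)$ be a multiple of $4$,
and let $\kappa=mc\log(2c)$. Then there is an unsatisfiable CNF $\varphi$ of two-sided treewidth at most $A\kappa$
and size at most $t\cdot 2^{m^2/c+A\kappa}$ such that every $t$-local refutation of $\varphi$ has size at least $2^{m^2/4-1}$.
\end{theorem}

The idea is to put each variable of $\psi$ at one of $M$ possible places, where $M$ is much larger than $t$.
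A function of $t$ variables is unlikely to guess many of the places. To keep the treewidth small, we first split each
variable into copies, so that different parts of the tree are connected by clauses only.

\medskip
{\bf Proof.}
Take $\psi$ and its decomposition from Theorem \ref{narrow}, and let $M=t\cdot 2^{\lceil m^2/c\rceil}$.

For each edge $f$ of the tree and each variable $u$ that is in the bags at both ends of $f$, introduce a \emph{copy} $u_f$.
Replace each occurrence of $u$ in a clause $K$ by a copy $u_f$ such that both bags of $f$ contain $K$.
This is possible because the decomposition is edge-covering. For each node and each variable $u$, list the copies of $u$
on the edges at that node, and require consecutive copies to be equal by means of two binary \emph{equality clauses}.
These clauses force all the copies of $u$ to be equal. So the resulting CNF $\psi'$ is unsatisfiable.

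Next, give each copy its own variables $a_1,\dots,a_M$, $b_1,\dots,b_M$ and $r_0,\dots,r_M$.
In every clause of $\psi'$, replace the positive literal of the copy by $a_1\vee\dots\vee a_M$ and its negative literal by
$b_1\vee\dots\vee b_M$. For each $j\in[M]$, add the six \emph{gadget clauses}
\[
\begin{array}{lll}
\neg r_{j-1}\vee r_j, \quad & \neg a_j\vee r_j, \quad & \neg a_j\vee\neg r_{j-1},\\
\neg a_j\vee\neg b_j, & \neg b_j\vee r_j, & \neg b_j\vee\neg r_{j-1}.
\end{array}
\]
This defines $\varphi$. Its size is $M\cdot 2^{O(\kappa)}$. The gadget clauses allow at most one of the variables
$a_1,\dots,a_M,b_1,\dots,b_M$ of a copy to be true. Therefore a satisfying assignment of $\varphi$ would give one of $\psi'$,
with each copy taking the value $a_1\vee\dots\vee a_M$. So $\varphi$ is unsatisfiable.

We now describe a decomposition of $\varphi$, identifying the clauses of $\psi$ and $\psi'$ with their images.
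At each node, delete the variables from the bag and add the equality clauses created at that node.
There are $O(\kappa)$ of them, as the degree is bounded. Subdivide each edge $f$ by $M$ consecutive nodes for each copy on $f$.
The bag of the $j$-th node of a copy contains $r_{j-1},r_j,a_j,b_j$ and the six gadget clauses with index $j$.
It also contains the clauses of $\psi$ common to the two bags of $f$ and all the equality clauses that mention a copy on $f$.
This is an incidence tree decomposition of width $O(\kappa)$. A gadget clause occupies one node. A clause of $\psi$ occupies
a subdivision of its former path. An equality clause occupies an old node and the new nodes on two edges at that node.
So the decomposition is two-sided.

Suppose that $\varphi$ has a $t$-local refutation of size less than $2^{m^2/4-1}$. For each copy of each variable $u$ of $\psi$,
choose $j^*\in[M]$ uniformly and independently, and make the following substitution.
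Set $r_j=1$ for $j\geq j^*$ and $r_j=0$ for $j<j^*$. Set $a_j=b_j=0$ for $j\neq j^*$.
Replace $a_{j^*}$ by $u$ and $b_{j^*}$ by $\neg u$. The gadget clauses and the equality clauses become identically true,
and the other clauses become those of $\psi$. Substitution preserves implications, so we obtain a refutation of $\psi$.

Consider a function of at most $t$ variables. If it depends on more than $c$ variables after the substitution, then among
its original variables there are $c$ of the form $a_{j^*}$ or $b_{j^*}$ that belong to distinct copies.
The probability of this is at most $t^cM^{-c}\leq 2^{-m^2}$. So for some substitution, every disjunct in the refutation becomes a
function of at most $c$ variables. Such a function is a $c$-DNF, and hence so is every line. This contradicts Theorem \ref{narrow}.
$\blacksquare$

\medskip
We may pad $\varphi$ to any larger size by unit clauses on new variables. This does not increase the two-sided treewidth.
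It does not help a refutation either, because we can substitute the satisfying values for the new variables.

\begin{corollary} \label{corlog}
\begin{enumerate}
\item For all sufficiently large $k$ and all $t\geq 1$, there is an unsatisfiable CNF of two-sided treewidth at most $k$
and size at most $t\cdot 2^k$ whose $t$-local refutations have size $2^{\Omega(k^{4/3}/(\log k)^{2/3})}$.
\item Fix $0<\varepsilon<1$. For all sufficiently large $N$, there is an unsatisfiable CNF of size $N$ and two-sided treewidth
at most $\log N$ whose $N^{1-\varepsilon}$-local refutations have size $N^{\Omega((\log N)^{1/3}/(\log\log N)^{2/3})}$.
The constant in the exponent depends on $\varepsilon$.
\end{enumerate}
\end{corollary}

{\bf Proof.}
Apply Theorem \ref{main} with
\[
c=\left\lceil k^{1/3}/(\log k)^{2/3}\right\rceil,\qquad m=4\left\lfloor\delta k^{2/3}/(\log k)^{1/3}\right\rfloor .
\]
Then $\kappa=O(\delta k)$ and $m^2/c=O(\delta^2k)$. So $m^2/c+A\kappa\leq k$ if $\delta>0$ is a small enough constant.
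Also, $m\geq\max(16,4c)$ for large $k$. This proves the first statement. For the second, take
$k=\lfloor\varepsilon\log N\rfloor$ and $t=\lfloor N^{1-\varepsilon}\rfloor$, and pad.
$\blacksquare$

\begin{corollary}
Fix $0<\varepsilon<1$ and $a\geq 1$. Suppose that every unsatisfiable CNF of size $N$ and two-sided treewidth at most $k$
has an $N^{1-\varepsilon}$-local refutation of size at most $f(k)N^a$. Then $f(k)=2^{\Omega(k^2)}$, where the constant depends on
$\varepsilon$ and $a$.
\end{corollary}

{\bf Proof.}
In this proof the constants depend on $\varepsilon$ and $a$.
Let $c=\lceil 8a/\varepsilon\rceil$. For a large $k$, let $m=\Theta(k)$ be the largest multiple of $4$ with $A\kappa\leq k$.
Let $N=2^{\lceil(m^2/c+k)/\varepsilon\rceil}$ and $t=\lfloor N^{1-\varepsilon}\rfloor$. The CNF of Theorem \ref{main} has size at most $N$,
and we pad it to size $N$. Since $N^a\leq 2^{m^2/8+O(k)}$, we get $f(k)\geq 2^{m^2/8-O(k)}$.
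$\blacksquare$

\begin{corollary}
Fix $0<a<b\leq 1$. For all sufficiently large $N$, there is a CNF of size $N$ that has a $Res(N^b)$ refutation with
$N^{O(1)}$ lines, while its $Res(N^a)$ refutations have $N^{\Omega((\log N)^{1/3}/(\log\log N)^{2/3})}$ lines.
The constant in the exponent depends on $b-a$.
\end{corollary}

{\bf Proof.}
Apply the first statement of Corollary \ref{corlog} with $t=\lfloor N^a\rfloor$ and $k=\lfloor(b-a)\log N\rfloor$, and pad.
No clause has more than $N^b$ literals, so the upper bound follows from Proposition \ref{upper}.
The lower bound follows because a $Res(t)$ refutation with $S$ lines gives a $t$-local refutation of size at most $3S+2N$.
$\blacksquare$

\section{Conclusion}
We have shown that dynamic programming over incidence tree decompositions cannot be polynomially simulated by resolution
with extension variables that depend on at most $N^{1-\varepsilon}$ original variables. This is so even if each clause occupies
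a path of the decomposition, while for directed paths regular resolution suffices.

For logarithmic treewidth and terms of constant length, our bound has the right order in the exponent.
For $t=N^{1-\varepsilon}$ we have not determined the exponent: it lies between $(\log N)^{1/3-o(1)}$ and $O(\log N)$.
We also do not know whether $2^{\Theta(k^2)}$ is the right dependence on $k$ for $Res(2)$.

Another natural system to consider is cutting planes. A single linear inequality can say that a long part of a clause is true,
so the asymmetry used in this paper is no longer available in the same form. Does cutting planes refute all unsatisfiable CNFs of logarithmic
incidence treewidth in polynomial size?

\appendix

\section{Proof of Lemma \ref{game}}
We assume throughout that all positions are small. The adversary maintains a set of \emph{closed} boxes, which contains
all the descendants of each of its members. The other boxes are \emph{open}. Initially all boxes are open.
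We first describe how this set changes, and then how the answers are chosen.

\subsection{Closing and opening boxes}
Let $T_v$ consist of a box $v$ and its descendants. A \emph{summit} is a closed box that has no closed proper ancestor.
An open box $v$ is \emph{crowded} if, for some $g\geq 1$, more than $g$ summits lie in $T_v$ at distance at most $g$ from $v$.
In particular, an open box that is not crowded has at most one closed child.

The \emph{native} variables of $v$ are the state bits of the leaves in $T_v$ and the variables $y_e$ whose ends are owned by boxes
of $T_v$. Distinct summits have disjoint sets of native variables. The set of closed boxes changes by two rules.

\begin{enumerate}
\item[(R1)] When the prover erases values, every summit that is left with fewer than $m$ assigned native variables is opened,
together with all its descendants.
\item[(R2)] Suppose that the prover asks for a state bit of an open leaf that already has $m$ assigned state bits.
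Before the answer is given, this leaf \emph{fires}. Then, as long as there is a crowded box, one such box fires.
When a box fires, it is closed together with all its descendants.
\end{enumerate}

Rule (R1) only removes summits, so no box is crowded between moves. It follows that all the boxes that fire in one application
of (R2) lie on the path from the leaf to its top box. The application therefore ends with exactly one new summit.

We count each application of (R1), together with the erasure that causes it, as one step of time.
Each firing and each answer is also one step.
At all times, every summit has at least $m$ assigned native variables. Indeed, a box that fires is either a leaf with $m$ assigned
state bits or an ancestor of a summit. As positions are small, there are never more than $m$ summits.

\begin{claim} \label{pebbles}
Suppose that a box $v$ of height $j$ fires at step $s_1$, and that $T_v$ has no closed box at a time $s_0<s_1$.
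Then at some time in $(s_0,s_1]$ there are at least $j+1$ summits in $T_v$.
\end{claim}

{\bf Proof.}
We use induction on $j$. If $j=0$, then $v$ is a summit at time $s_1$. Otherwise $v$ is crowded at time $s_1-1$.
So at that time there are summits $u_0,\dots,u_g$ in $T_v$ at distance at most $g$ from $v$.
Let $h_i$ be the last time before $s_1$ at which $T_{u_i}$ has no closed box. Then $s_0\leq h_i<s_1-1$.

No proper ancestor of $u_i$ is closed at any time in $(h_i,s_1-1]$. Indeed, it is open at time $s_1-1$, and opening it would
open the whole of $T_{u_i}$. Consequently, $T_{u_i}$ contains a summit throughout this interval, and $u_i$ itself fires within it.

We may assume that $h_0$ is the largest of the $h_i$. The height of $u_0$ is at least $j-g$. By the induction assumption,
$T_{u_0}$ contains at least $j-g+1$ summits at some time in $(h_0,s_1-1]$. At that time each of the disjoint trees
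$T_{u_1},\dots,T_{u_g}$ contains a further summit.
$\square$

\medskip
The top boxes have height $m$, and there are never $m+1$ summits. By Claim \ref{pebbles}, the top boxes are always open.

\subsection{Choosing the answers}
The adversary also maintains a set $Z$ of ends owned by closed boxes and a string $\beta_\ell\in\{0,1\}^{3p}$ for each closed leaf $\ell$.
When asked for $y_e$, he answers $0$ if $e\in Z$ and $1$ otherwise. When asked for a state bit of $\ell$, he first applies (R2) if it is applicable.
Then he answers according to $\beta_\ell$ if $\ell$ is closed, and he answers $0$ if $\ell$ is open.

Let $\alpha$ be the current position, and let $Z^+$ consist of $Z$ and all the ends $e$ with $\alpha(y_e)=0$.
We maintain the following invariants, which hold initially with $Z=\emptyset$.

\begin{enumerate}
\item[(I1)] No strand has both ends in $Z^+$, and no $e\in Z$ has $\alpha(y_e)=1$.
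\item[(I2)] For each closed leaf $\ell$, the string $\beta_\ell$ agrees with $\alpha$, and $D_\ell(\beta_\ell)$ contains
all the ends located at $\ell$ that are not in $Z$.
\item[(I3)] Each open box owns at most $m$ ends of $Z^+$. Each open leaf has at most $m$ assigned state bits.
\item[(I4)] Each summit owns at most $m$ ends of $Z^+$ that are not due under its default tuple.
\end{enumerate}

The invariants imply that $\alpha$ is not violating. For constraints of the first kind this follows from (I1).
If all the state bits of a leaf $\ell$ are assigned, then $\ell$ is closed by (I3), and the bits equal $\beta_\ell$.
An end located at $\ell$ with value $1$ is not in $Z$ by (I1), so it is in $D_\ell(\beta_\ell)$ by (I2).

Giving an answer preserves the invariants, since it does not change $Z^+$. When (R1) opens boxes, the adversary removes
from $Z$ the ends that they own. None of these ends is located at a leaf that stays closed, so (I2) is preserved.
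Each opened box has fewer than $m$ assigned native variables, so it satisfies (I3). The remaining conditions are preserved
because $Z^+$ only shrinks and no new summit appears.

It remains to restore the invariants after (R2), before the answer is given. The word \emph{old} will refer to the situation before the rule was applied.
Call a box \emph{fresh} if it is closed now and was open before. All the fresh boxes lie in $T_v$, where $v$ is the new summit.
Call an end $e$ owned by a fresh box \emph{blocked} if one of the following holds:
\begin{enumerate}
\item[(a)] $e$ is located at an old closed leaf;
\item[(b)] $\alpha(y_e)=1$;
\item[(c)] the other end of its strand is in the old $Z^+$.
\end{enumerate}

Going down from $v$, we give each fresh box $u$ a tuple $\tau_u\in R_u$. Having done so, we add to $Z$ all the ends owned by $u$
that are due under $\tau_u$ and are not blocked. The cargo of $u$ is owned by proper ancestors of $u$, so its intersection with $Z$ is
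already settled when we reach $u$. The tuples will satisfy two requirements.
\begin{enumerate}
\item[(P1)] If a wire joins $u$ to a fresh box $u'$, then $\tau_u$ and $\tau_{u'}$ agree on it. If a wire joins $u$ to an old closed box,
then $\tau_u$ agrees on it with the default of that box.
\item[(P2)] If $u$ is a port, then the report of $\tau_u$ consists of the ends of its cargo that are not in $Z$.
\end{enumerate}

Let $\tau_v$ be the default of $v$. Since $v$ is not a top box, it has an open parent, and this parent is not crowded.
So the siblings of $v$ are open and (P1) holds. The cargo of $v$ is owned by open boxes, so it is disjoint from $Z$ and (P2) holds.

Now suppose that $\tau_u$ has been chosen, and let $Y_u$ be the set of ends in the border of $u$ that are not in $Z$.

\begin{claim} \label{fits}
$Y_u$ fits $\tau_u$.
\end{claim}

{\bf Proof.}
In view of (P2), it is enough to show that on each wire of $u$, at most $7m$ due ends owned by $u$ are blocked.

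An end blocked by (a) is in the cargo of an old summit below $u$. A box at distance $g$ below $u$ has in its cargo at most
$\lceil m2^{1-g}\rceil$ ends owned by $u$. The box $u$ was open and not crowded. So there were at most $g$ old summits at distance $g$ below it,
and at most $m$ below it altogether. The number of ends blocked by (a) is therefore at most
\[
m+\sum_{g\geq 1}g\,m\,2^{1-g}=5m.
\]
At most $m$ ends are blocked by (b), because the position is small.

For (c), let $u'$ be the other box of the wire. If $u'$ was open, the old (I3) gives the bound $m$. If $u'$ was closed,
then it was a summit, because its sibling $u$ was open. By (P1), the wire carries the default symbol of $u'$.
Exactly one end of each strand is due under this symbol. So the ends opposite to the due ends of $u$ are not due, and
the old (I4) gives the bound $m$.
$\square$

\medskip
If $u$ is a leaf, then $Y_u$ is acceptable, and at most $m$ state bits of $u$ are assigned. By $(*)$, we can choose $\beta_u$
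that agrees with $\alpha$ and has $D_u(\beta_u)=Y_u$.

Suppose that $u$ has height $j+1$. At most one of its children is an old closed box. If this child belongs to the second team,
let the first team work. In all other cases let the second team work. Put $\bot_j$ on all the wires of the other team.
Let each child that is a port report to the working team the ends of its cargo that are not in $Z$.
Put the symbols of $\tau_u$ on the wires between the working centre and its decoders.

Every child now has an allowed tuple. For the working decoders this follows from Claim \ref{fits}, and for the working centre
it follows from $\tau_u\in R_u$ and (P2). Moreover, the old closed child, if there is one, has its default.
This is clear if it is a member of a team. If it is a port, then the second team works. The ends of its cargo had open owners,
so they were not in the old $Z$, and they have not been added because of (a). So the port reports its whole cargo.
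Thus the tuples of the fresh children satisfy (P1) and (P2), and we can continue downwards.

Finally, we verify the invariants. By (b) and (c), an end added to $Z$ does not have value $1$, and its opposite end is not in the old $Z^+$.
By (P1), we never add both ends of a strand. This gives (I1). Invariant (I2) holds for the fresh leaves by the choice of $\beta_u$,
and for the old closed leaves because $Z$ has only grown. Invariant (I3) is unaffected for the boxes that stay open, and so is (I4)
for the summits other than $v$. The ends of $v$ added to $Z$ are due under its default, and $v$ owned at most $m$ ends of the old $Z^+$.
So (I4) holds for $v$ as well.
$\blacksquare$

\section{Proof of Lemma \ref{switch}}
If the conclusion of the lemma fails, then one of the following events occurs.
\begin{itemize}
\item[$\mathcal{E}_1$:] Some legal scan makes at least $w$ entries, and fewer than $d$ of the first $w$ are witnesses.
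\item[$\mathcal{E}_2$:] Some scan makes $d$ witnesses within its first $w$ entries.
\end{itemize}
We show that each event has probability at most $2^{-w}$. In both cases we describe a procedure that sees only a part of
the random choices and, given a short advice string, guesses many of the others.

\subsection{Records with many entries}
The event $\mathcal{E}_1$ is determined by $\rho$ and the indices $i(s)$. For each value of these for which it occurs, fix a scan as in
its definition. Consider this scan up to the term at which the $w$-th entry is made. At most $w+c$ free shares receive answers in
this part of the scan. Each receives only one answer, because the answer is recorded.

Let $\mathcal{E}'_1$ be the event that $\mathcal{E}_1$ occurs and that, for each of these free shares, $z$ satisfies its literal in the term at which
it received its answer. The values of $z$ on the free shares are uniform and independent of $\rho$ and the indices $i(s)$. Hence
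\[
\Pr[\mathcal{E}'_1]\geq 2^{-w-c}\Pr[\mathcal{E}_1].
\]

Consider the following procedure. It knows $z$ and the special variables, but not the free shares or the indices $i(s)$.
It builds a record, initially empty. It regards a term as \emph{rejected} in any of three cases: the record falsifies the term;
a row variable that is not special occurs positively in the term; or $z$ falsifies a literal of the term on a share that is not in the record.
The procedure takes the first term that is not rejected, reads from the advice the entries to be made at this term, and repeats.
An entry is specified by the position of a literal in the term, a value, and a flag saying whether it is the last entry for this term.
So there are at most $(4c)^w$ advice strings with $w$ entries.

If $\mathcal{E}'_1$ occurs, some advice makes the procedure reproduce the first $w$ entries of the fixed scan.
Indeed, suppose that it has reproduced the entries made before the visit to a term $T$. Every earlier term is falsified by $\rho$ or by the record,
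so it is rejected. The term $T$ is falsified by neither. Its literals on free shares outside the record are true under $z$, by the definition
of $\mathcal{E}'_1$. So $T$ is not rejected, and the procedure finds it.

Among these $w$ entries, at least $w-d$ concern shares or set special variables to $0$. The shares are free, so they belong to distinct bits.
The special variables set to $0$ lie in active rows of distinct strands. Now fix $z$, the special variables and the advice.
This fixes the output of the procedure. The probability, over the free shares and the indices $i(s)$, that this output has the properties just stated
is at most $q^{-(w-d)}$. Therefore
\[
\Pr[\mathcal{E}_1]\leq 2^{w+c}(4c)^wq^{d-w}=(8c/q)^w\,2^c\,q^d\leq 2^{-3w}\,2^w\,2^w=2^{-w}.
\]
Here we used $q\geq 64c$, $c\leq w$ and $d\log q\leq w$.

\subsection{Records with many witnesses}
A special variable may occur positively in an early term and become a witness only later. A procedure that follows the scan would then
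have to know this variable in advance. We avoid the problem by ignoring the positive occurrences in a random set of rows.

The event $\mathcal{E}_2$ is determined by $\rho$. For each $\rho$ for which it occurs, fix a scan as in its definition.
Let $\alpha$ be its record up to and including the $d$-th witness, and let $T^*$ be the term at which this witness is made.
Then $\alpha$ has at most $w$ entries. For a witness $x$ of $\alpha$, let $T_x$ be the term at which it is made.
The variable $x$ occurs negatively in $T_x$. The row variables that occur positively in $T_x$ are special, since $\rho$ does not falsify $T_x$.
So they lie in at most $c-1$ rows, all different from the row of $x$.

Independently of all other choices, form a set $Q$ of rows by including each row independently with probability $1/c$.
Call a witness $x$ \emph{good} if its row is in $Q$ and no variable from a row in $Q$ occurs positively in $T_x$.
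Each witness is good with probability at least
\[
\frac1c\left(1-\frac1c\right)^{c-1}\geq\frac{1}{3c}.
\]
The number of good witnesses is at most $d$, and its expectation is at least $d/(3c)$. So it is at least $d/(6c)$ with probability at least $1/(6c)$.
Let $\mathcal{E}'_2$ be the event that $\mathcal{E}_2$ occurs and at least $d/(6c)$ witnesses are good. Then
\[
\Pr[\mathcal{E}'_2]\geq\Pr[\mathcal{E}_2]/(6c).
\]

Our second procedure knows $Q$, the restriction $\rho$ on the shares, and the special variables of the rows outside $Q$.
Call a term \emph{eligible} if $\rho$ falsifies none of its literals on shares, and every row variable that occurs positively in it
is the special variable of a row outside $Q$. The procedure can recognize eligible terms. No eligible term is falsified by $\rho$,
and $T_x$ is eligible for every good $x$.

The procedure builds a record, initially empty. It takes the first eligible term not falsified by its record, adds entries that falsify
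some literals of this term as told by the advice, and repeats until the advice ends. An entry is specified by the position of a literal,
a flag saying whether it is the last entry for this term, and a flag saying whether to \emph{mark} the variable.
The output is the set of marked variables. There are at most $(5c)^w$ advice strings with at most $w$ entries.

Suppose that $\mathcal{E}'_2$ occurs. We supply advice for as long as the term $T$ taken by the procedure is not later than $T^*$.
At $T$, we add all the entries of $\alpha$ that falsify a literal of $T$ and were made at $T$ or at an earlier term.
We mark the good witnesses among them. There is at least one entry to add. Indeed, if $T=T^*$, the last witness is such an entry.
If $T$ is earlier, then the scan went past $T$, so $T$ was falsified by the record of the scan at that time.
None of the added entries is already in the record of the procedure, because that record does not falsify $T$.
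So the advice has at most $w$ entries.

Let $x$ be good. All the entries added at terms before $T_x$ were made by the scan before it visited $T_x$, so they do not falsify $T_x$.
Hence the procedure takes $T_x$ and marks $x$. The output thus consists of at least $d/(6c)$ special variables from distinct rows of $Q$.

Now fix the advice and everything that the procedure knows. This fixes the output, while the special variables of the rows in $Q$ are still
uniform and independent. The probability that the output has the property just stated is at most $L^{-d/(6c)}=q^{-2w}$. Therefore
\[
\Pr[\mathcal{E}_2]\leq 6c\,(5c)^w\,q^{-2w}\leq 2^{-w},
\]
again because $q\geq 64c$.
$\blacksquare$

\end{document}
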